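# Homogeneous Dynamic Multi-agent Systems with Losses: Fractional Growth Laws and the Limits of Model Checking

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Masellis and Goranko introduced a logic that quantifies over the numbers of controllable and uncontrollable agents in homogeneous systems with Presburger guards. They reduced its model checking to Presburger arithmetic. In their semantics, both sides are back at full strength in every round. We study finite models in which a transition may permanently remove the agents who took specified non-idle actions. Strategies are deterministic.

For a parity objective, let $f(N)$ be the least number of controllable agents that win against $N$ uncontrollable ones. Without losses, $f$ is bounded, linear or eventually infinite. We prove that with at most $h$ lossy transitions the only further possibilities are $\Theta(N^{(m+1)/m})$ and $\Theta(N^{m/(m+1)})$, for $1\le m\le h$. All of them occur, and the exponent is computable.

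In particular, winning is no longer Presburger definable. Model checking nevertheless remains decidable when each strategic operator starts with its own numbers of agents. With numbers in binary, it is EXPTIME-complete. It becomes undecidable, for a fixed formula, if either the polarity constraint of the logic is dropped or actions may also bring in new agents.

## 1 Introduction

**The framework.** In a *homogeneous dynamic multi-agent system* (HDMAS) [7], the next state depends only on how many agents take each action. The formula $\langle\!\langle C,N\rangle\!\rangle\chi$ of the logic $\mathcal L_{\rm HDMAS}$ says that $C$ controllable agents can enforce $\chi$ against $N$ uncontrollable ones. Both numbers may be quantified, provided that quantified variables occur only positively.

De Masellis and Goranko prove that model checking finite models is decidable. They describe the polarity constraint as technical, and they propose multi-round Colonel Blotto games as an application.

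Their dynamicity comes from idling: an agent may sit out a round and return. What an agent does never affects whether it is available later. We ask how far their decidability result extends when agents can be used up, as in the following scenario.

*A fortress falls if the invaders win $m+1$ battles in a row, where $m\ge1$. They win a battle by sending more soldiers than the defenders do. A soldier who has fought cannot fight again. How many defenders are needed to hold out forever against $N$ invaders?*

If soldiers could be reused, the answer would be $N$. We will see that it is $\Theta(N^{1+1/m})$, although all the rules are linear.

We add one ingredient to finite HDMAS. Each transition names a set of non-idle actions whose performers leave the system, and it is called *lossy* if that set is nonempty. The rule treats all agents alike, so homogeneity is preserved. Without lossy transitions we recover the framework of [7]. Our results on this extension are as follows.

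1. For parity objectives in models with at most $h$ lossy transitions, the required number of controllable agents has a computable growth exponent. The set of exponents that occur is exactly
$$\mathcal E_h=\{1\}\cup\Big\{\tfrac{m}{m+1},\ \tfrac{m+1}{m}\ :\ 0\le m\le h\Big\},\qquad\text{where } \tfrac10=\infty .$$
2. Model checking $\mathcal L_{\rm HDMAS}$ is EXPTIME-complete, for numbers in binary and with nested operators starting afresh.
3. Without the polarity constraint, model checking is undecidable. It is also undecidable, for a quantifier-free formula, if agents can be recruited as well as lost.

**Structure and content of the paper.** Section 2 defines the models and the logic. Section 3 constructs the examples and classifies the growth rates (Theorem 1). Section 4 gives the model checking algorithm (Theorem 2). Section 5 proves the matching lower bound and the undecidability results (Theorems 3 and 4). Section 6 concludes.

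**Related work.** Apart from [7], the closest work concerns bidding games on graphs, where both players spend a budget. Avni, Ibsen-Jensen and Tkadlec [2] study all-pay bidding with continuous budgets, where thresholds are ratios. Avni et al. [3] study poorman bidding with integer budgets. Their finite thresholds grow at most linearly, but one of their examples has irrational slope and so already lies outside Presburger arithmetic. We know of no earlier classification of growth rates for Presburger-guarded games with losses. Three other lines of work are relevant.

– Resource-bounded ATL [1] charges the coalition for its actions. Our treatment of nested operators follows it. Production of resources is a known cause of undecidability in such logics [4].

– Colcombet and Göller [6] solve games in which the players announce bounds on counters. There the counter updates come from a finite set, whereas our players choose unbounded vectors.

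– Colcombet, Daviaud and Zuleger [5] obtain computable rational growth exponents for max-plus automata and size-change programs, by different methods.

## 2 Preliminaries and modelling framework

### 2.1 Systems with losses

For $x\in\mathbb N^n$, let $|x|$ be the sum of its entries. The *support* of $x$ is the set of its nonzero coordinates.

**Definition 1.** A finite **HDMAS with losses** $\mathcal M$ consists of:

- a set $S$ of $q$ states, labelled with atomic propositions;
- non-idle actions $1,\dots,n$, and a set of available actions at each state. A **move** at $s$ is a vector in $\mathbb N^n$ supported on the actions available at $s$;
- for all $s,t\in S$, a **guard** $\delta(s,t)$, which is a Boolean combination of integer linear inequalities in $x_1,\dots,x_n$. Each move $x$ at $s$ satisfies $\delta(s,t)$ for exactly one $t$, written $\Delta(s,x)$;
- for all $s,t\in S$, a **loss set** $L(s,t)\subseteq\{1,\dots,n\}$.

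The transition $(s,t)$ is **lossy** if $L(s,t)\neq\emptyset$. We write $|x|_{st}=\sum_{i\in L(s,t)}x_i$.

A **configuration** is a triple $(s,C,N)\in S\times\mathbb N^2$. In one round, the *controller* picks a move $k$ with $|k|\le C$ and the *opponent* picks a move $\ell$ with $|\ell|\le N$. All other agents idle. The next configuration is
$$(t,\ C-|k|_{st},\ N-|\ell|_{st}),\qquad t=\Delta(s,k+\ell).$$

The controller *wins* from a configuration if she has a deterministic, possibly history-dependent strategy all of whose plays satisfy her objective. We may therefore let the opponent see $k$ before he picks $\ell$. This gives a finite turn-based game.

A **parity objective** assigns a priority $\Omega(s)\in\mathbb N$ to each state. It requires that the largest priority seen infinitely often be even.

**Lemma 1.** If the controller wins from $(s,C,N)$, then she wins from $(s,C',N')$ whenever $C'\ge C$ and $N'\le N$.

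*Proof.* She plays as if the game had started in $(s,C,N)$. The same moves cause the same losses. So her moves are legal in the real play, and the opponent's moves are legal in the imagined one. ∎

**Definition 2.** Fix $\mathcal M$, an initial state $s_0$ and a parity objective. The **threshold** $f(N)\in\mathbb N\cup\{\infty\}$ is the least $C$ such that the controller wins from $(s_0,C,N)$. We say that $f$ has **exponent** $0$ if it is bounded, exponent $\infty$ if it is eventually infinite, and exponent $r\in(0,\infty)$ if $f(N)=\Theta(N^r)$.

By Lemma 1, $f$ is nondecreasing, and the controller wins from $(s_0,C,N)$ iff $f(N)\le C$.

**Example 1.** The fortress has states $s_0,\dots,s_m$ and an absorbing state $s_{m+1}=\bot$. Its two actions are *defend* and *attack*. From $s_i$, with $i\le m$, the system goes to $s_{i+1}$ if attackers outnumber defenders, and to $s_0$ otherwise. Every agent who acts leaves. The objective is to avoid $\bot$, so $\bot$ has priority 1 and the other states have priority 0.

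### 2.2 Formal syntax and semantics

The formulae of $\mathcal L_{\rm HDMAS}$ [7] are given by
$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\langle\!\langle t_1,t_2\rangle\!\rangle\chi\mid\exists y_i\varphi\mid\forall y_i\varphi,\qquad \chi::=\mathsf X\varphi\mid\mathsf G\varphi\mid\varphi\,\mathsf U\,\varphi .$$
Here $i\in\{1,2\}$, and $t_i$ is the variable $y_i$, a numeral, or a parameter that cannot be quantified. We write $\mathsf F\varphi$ for $\top\,\mathsf U\,\varphi$. The **polarity constraint** requires that, in $\exists y_i\varphi$ and $\forall y_i\varphi$, every free occurrence of $y_i$ in $\varphi$ lie under an even number of negations.

Quantifiers range over $\mathbb N$. Under an assignment $\theta$, the formula $\langle\!\langle t_1,t_2\rangle\!\rangle\chi$ holds at $s$ iff the controller can enforce $\chi$ from $(s,\theta(t_1),\theta(t_2))$. The subformulae of $\chi$ are evaluated at the states of the play under the same $\theta$. Thus each nested operator starts with its own numbers of agents. Without lossy transitions this is the semantics of [7], since positional strategies suffice.

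Once the extensions of its subformulae are known, $\chi$ can be turned into a parity objective with priorities 0 and 1. For $\mathsf G$ and $\mathsf U$, make absorbing the states at which the outcome is settled. For $\mathsf X$, start from a fresh copy of $s$ and make all the old states absorbing.

### 2.3 Known results used

**(F1)** Finite parity games [9] and finite mean-payoff games [8] are positionally determined. In particular, consider a finite weighted game graph with no simple cycle of weight zero, and a start vertex. Either the first player has a positional strategy under which all reachable simple cycles are positive, or the second has one under which they are all negative.

**(F2)** Every Presburger-definable set of tuples of natural numbers is, effectively, a finite union of *linear sets* $\{p_0+\sum_{i\ge1}\lambda_ip_i:\lambda_i\in\mathbb N\}$. Each is given by finitely many vectors $p_i$ over $\mathbb N$ [10].

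**(F3)** Consider a system of integer linear inequalities in $n$ variables. Let its coefficients and constants be bounded in absolute value by $A\ge1$ and $Y\ge1$ respectively, and put $B=2n\cdot n!\,A^n$. Every solution $x\in\mathbb N^n$ can be written as $x^0+v$ with $x^0,v\in\mathbb N^n$, where $|x^0|\le BY$ and $x^0+Tv$ is a solution for all $T\in\mathbb N$.

Fact (F3) is the standard small-solution argument. Write $x$ as a convex combination of vertices of the solution polyhedron, plus a nonnegative combination of at most $n$ integral extreme rays. Obtain $v$ by rounding down the coefficients of the rays. Cramer's rule bounds the vertices and the rays.

## 3 Growth of thresholds

Fix $\mathcal M$, $s_0$ and a parity objective. From now on *cycle* means simple cycle. A cycle is *even* or *odd* according to its largest priority.

### 3.1 Sustainable plans

We first show that, up to constant factors, the controller need not keep track of how many agents are left.

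**Definition 3.** A **plan** $\sigma$ assigns a move to each state. Its **size** is $\max_s|\sigma(s)|$.

The graph $G(\sigma,N)$ has an edge $e=(s,t)$ whenever $t=\Delta(s,\sigma(s)+\ell)$ for some move $\ell$ with $|\ell|\le N$. It is restricted to the states reachable from $s_0$. The edge $e$ has two labels: $a_e=|\sigma(s)|_{st}$, and $b_e$, the least value of $|\ell|_{st}$ over such $\ell$. For a cycle $\gamma$, let $a_\gamma$ and $b_\gamma$ be the sums of its labels.

For a real $R\ge0$, the plan is **$(N,R)$-sustainable** if every cycle $\gamma$ of $G(\sigma,N)$ satisfies:

- **(S1)** $a_\gamma\le R\,b_\gamma$;
- **(S2)** if $b_\gamma=0$, then $\gamma$ is even.

**Lemma 2.**

(a) If a plan of size at most $C$ is $(N,R)$-sustainable, then $f(N)\le RN+qC$.

(b) If $C,N\ge1$ and $f((q+1)N)\le C$, then some plan of size at most $C$ is $(N,C/N)$-sustainable.

*Proof.* (a) The controller starts with $\lfloor RN\rfloor+qC$ agents and follows the plan. Every finite play is a walk in $G(\sigma,N)$, and it decomposes into cycles and fewer than $q$ other edges. The opponent loses at most $N$ agents in total. So, by (S1), the controller loses at most $\lfloor RN\rfloor$ agents on the cycles. She loses at most $(q-1)C$ on the other edges. Hence she always has $C$ agents left and can continue.

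From some point on, the opponent loses nobody and only recurring states are visited. A recurring state of largest priority then lies on a cycle of recurring states with $b_\gamma=0$. By (S2), its priority is even.

(b) We use the usual encoding of priorities by weights (see [11]). Consider a weighted game in which the controller moves from $s$ to any $(s,k)$ with $|k|\le C$, with weight 0. The opponent then moves to any $t=\Delta(s,k+\ell)$ with $|\ell|\le N$. This edge has weight
$$Cb-Na+\eta\,(-q-1)^{\Omega(s)},$$
where $a=|k|_{st}$ and $b$ is the least $|\ell|_{st}$ among the replies leading to $t$.

A cycle visits at most $q$ states. So the last summands add up to a positive number on an even cycle and to a negative number on an odd one. Choose $\eta>0$ so that these sums have absolute value below 1. Then no cycle has weight zero, and (F1) applies.

Suppose the controller can make all reachable cycles positive. Her positional strategy is a plan whose cycles satisfy $Na_\gamma\le Cb_\gamma$. If $b_\gamma=0$, then $a_\gamma=0$, and so $\gamma$ is even. This is the required plan.

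Otherwise the opponent has a positional strategy under which every reachable cycle satisfies $Cb_\gamma\le Na_\gamma$, and is odd if $a_\gamma=0$. Let him use it from $(s_0,C,(q+1)N)$, always choosing a reply of least loss. As in (a), he loses at most $(N/C)\,C+(q-1)N=qN$ agents, so he can always continue. Eventually the controller loses nobody, so the largest recurring priority is odd. This contradicts $f((q+1)N)\le C$. ∎

### 3.2 Examples with fractional exponents

In all these examples the objective is to avoid an absorbing state $\bot$.

For the upper bounds, we give a plan for every integer $T\ge1$ and apply Lemma 2(a). For the lower bounds, we take $N\ge1$, put $C=\max(1,f((q+1)N))$ and $R=C/N$, and examine the plan $\sigma$ given by Lemma 2(b). By (S2), $\bot$ is not in $G(\sigma,N)$. Since $f$ is nondecreasing, bounds at these arguments determine its order of growth.

**Example 2.** The fortress of Example 1 has exponent $1+1/m$.

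For the upper bound, send nobody at $s_0$ and $T^i$ defenders at $s_i$, for $1\le i\le m$. Against $T^m$ invaders, $\bot$ is unreachable. For $i\ge1$, the cycle $s_0\cdots s_is_0$ has $a_\gamma\le mT^i$ and $b_\gamma\ge T^{i-1}$. The plan is therefore $(T^m,mT)$-sustainable, and $f(T^m)=O(T^{m+1})$.

For the lower bound, let $d_i=|\sigma(s_i)|$ and $B_i=\sum_{i'<i}(d_{i'}+1)$. There is a least $j\le m$ with $d_j\ge N$, since otherwise $\bot$ is reachable. For $i\le j$, the opponent can climb to $s_i$ at a loss of $B_i$ agents, and then idle until the play returns to $s_0$. By (S1), $d_i\le RB_i$.

Hence $d_0=0$, $B_1=1$, and $B_{i+1}\le(R+2)B_i$ for $1\le i\le j$. It follows that $N\le B_{j+1}\le(R+2)^m$, that is, $C\ge N(N^{1/m}-2)$.

The next construction uses fewer lossy transitions, and it also gives exponents below 1.

**Lemma 3.** For every $m\ge1$, there are models with $m$ lossy transitions and safety objectives whose exponents are $(m+1)/m$ and $m/(m+1)$.

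*Proof.* Both models have states $s_0,t_1,\dots,t_m,\bot$. Every $t_i$ leads back to $s_0$, and only the transitions $(s_0,t_i)$ are lossy. There are actions *post $i$*, counted by $x_i$, and actions *raid $i$* for $1\le i\le m$, counted by $z_i$.

At $s_0$, if a *failure condition* holds, the next state is $\bot$. Otherwise it is $t_i$ for the least $i$ such that raid $i$ *succeeds*. If no raid succeeds, the system stays at $s_0$.

In both models, a successful raid $i$ has $z_i\ge1$, and its raiders leave on $(s_0,t_i)$. So under a sustainable plan no raid succeeds when the opponent idles, because that would give a cycle with $a_\gamma>0=b_\gamma$. Write $k_i$ for the number of agents that $\sigma(s_0)$ puts on post $i$.

*Exponent $(m+1)/m$.* The posts are $1,\dots,m$, and we read $x_0$ and $k_0$ as $0$. There is one more action, counted by $w$, and the failure condition is $w>x_m$. Raid $i$ succeeds if $z_i>x_{i-1}$. The loss set of $(s_0,t_i)$ consists of raid $i$ and post $i$.

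Put $T^i$ agents on each post $i$. Against $T^m$ agents, failure is impossible. The cycle through $t_i$ has $a_\gamma=T^i$ and $b_\gamma\ge T^{i-1}$. So this plan is $(T^m,T)$-sustainable, and $f(T^m)=O(T^{m+1})$.

Conversely, $\sigma$ must have $k_m\ge N$. If $k_{i-1}<N$, then a reply with $k_{i-1}+1$ agents on raid $i$ leads to $t_i$, so $k_i\le R(k_{i-1}+1)$. Thus $k_i+1\le(R+1)(k_{i-1}+1)$ up to and including the first $i$ with $k_i\ge N$. Hence $N\le(R+1)^m$, that is, $C\ge N(N^{1/m}-1)$.

*Exponent $m/(m+1)$.* The posts are $0,\dots,m$, and the failure condition is $x_0=0$. Raid $i$ succeeds if $z_i>x_i$. The loss set of $(s_0,t_i)$ consists of raid $i$ and post $i-1$.

Again put $T^i$ agents on each post $i$. The cycle through $t_i$ has $a_\gamma=T^{i-1}$ and $b_\gamma>T^i$. So this plan is $(T^{m+1},1/T)$-sustainable, and $f(T^{m+1})=O(T^m)$.

Conversely, we claim that $C^{m+1}\ge(N/2)^m$. This is clear if $C\ge N$, so assume $R<1$. We have $k_0\ge1$. A reply with $k_i+1\le N$ agents on raid $i$ shows that $k_{i-1}\le R(k_i+1)$. By induction every $k_i$ is positive, and so $k_{i-1}\le2Rk_i$. Therefore $1\le k_0\le(2R)^mC$, which is the claim. ∎

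A Presburger-definable function grows at most linearly, so the winning pairs $(C,N)$ of the fortress are not Presburger definable. The pre-image iteration of [7] always yields a definable relation, and so it cannot decide winning in the presence of losses.

### 3.3 Rescaling and the classification

We now show that there are no other growth rates. The idea is that one plan which does slightly better than an exponent in $\mathcal E_h$ can be rescaled into a family of plans achieving the next smaller exponent.

Assume that $\mathcal M$ has at most $h$ lossy transitions. For $E\subseteq S\times S$, let $P_E$ be the set of tuples
$$\big(C,\ N,\ (a_e)_{e\in E},\ (b_e)_{e\in E}\big)$$
such that, for some plan $\sigma$ of size at most $C$, the graph $G(\sigma,N)$ has edge set $E$, has these labels, and satisfies (S2). Condition (S1) is not required.

A plan consists of $qn$ numbers, and $E$ fixes the reachable states and the cycles. So $P_E$ is Presburger definable. By (F2), write every $P_E$ as a finite union of linear sets. Let $K\ge1$ bound, for each of these linear sets, the sum of all entries of its vectors $p_0,p_1,\dots$.

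Take a tuple with $C,N\ge1$ in one of the linear sets, and write it as $\sum_{i\ge0}\lambda_ip_i$ with $\lambda_0=1$. Each quantity $u$ among $C,N,a_e,a_\gamma,b_\gamma$ has the form $\sum_i c_i\lambda_i$, where $c_i\in\mathbb N$ is the same quantity computed for $p_i$. Note that $\sum_ic_i\le K$. Define
$$\hat u=\max\{\lambda_i:c_i>0\},\qquad\text{with }\max\emptyset=0 .$$
Then
$$\hat u\le u\le K\hat u,\qquad \hat a_\gamma=\max_{e\in\gamma}\hat a_e. \tag{1}$$
In particular, the nonzero numbers $\hat a_\gamma$ take at most $h$ values, and each is at most $C$.

The **critical pairs** of the tuple are $(\hat C,\hat N)$ and the pairs $(\hat a_\gamma,\hat b_\gamma)$ for cycles with $a_\gamma>0$. A **level function** is a nondecreasing map $\nu$ from the positive integers to $\mathbb N$ with $\nu(1)=0$.

**Lemma 4 (Rescaling).** Suppose that all critical pairs have positive entries. Let $\nu$ be a level function with $j:=\nu(\hat N)\ge1$, and let $d\in\{-1,0,1\}$. If $\nu(x)\le\nu(y)+d$ for every critical pair $(x,y)$, then
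$$f(X)\le2^{j+1}(K^2+qK)\,X^{1+d/j}\qquad\text{for all }X\ge1 .$$

*Proof.* Fix an integer $T\ge1$, and replace every nonzero $\lambda_i$ by $T^{\nu(\lambda_i)}$. The coefficient $\lambda_0$ stays 1. So the new tuple lies in the same linear set, and it comes from a plan with the same edge set that satisfies (S2).

A quantity that was zero stays zero. As $\nu$ is nondecreasing, a positive quantity $u$ becomes a number $u'$ with $T^{\nu(\hat u)}\le u'\le KT^{\nu(\hat u)}$. Hence
$$T^j\le N'\le KT^j,\qquad C'\le KT^{j+d},\qquad a'_\gamma\le KT^d\,b'_\gamma\ \text{ for every cycle }\gamma .$$
By Lemma 2(a), $f(T^j)\le f(N')\le(K^2+qK)T^{j+d}$. Now take $T=\lceil X^{1/j}\rceil\le2X^{1/j}$. ∎

**Lemma 5 (Gaps).** One can compute a number $D$ such that, for any consecutive elements $r<r^+$ of $\mathcal E_h$, one of the following holds:

(i) $f(X)\le DX^r$ for all $X\ge1$;

(ii) $f(X)\ge X^{r^+}/D$ for all $X\ge D$, where $X^\infty=\infty$.

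*Proof.* Put $\epsilon=2^{-(h+1)}K^{-2}$ and $D=4(q+1)^2/\epsilon^2$. Suppose that (ii) fails at some $X\ge D$, so in particular $f(X)$ is finite. Let $N=\lfloor X/(q+1)\rfloor$ and $C=\max(1,f(X))$. Then $N\ge\epsilon^{-2}$ and $X\le2(q+1)N$. If $r^+$ is finite, then $\frac12\le r^+\le2$, and therefore
$$C\le\epsilon N^{r^+}. \tag{2}$$

Lemma 2(b) gives a tuple in some $P_E$ with $Na_\gamma\le Cb_\gamma$ for all cycles. Put $\rho=KC/N$. By (1), every critical pair $(x,y)$ satisfies
$$1\le x\le\rho y .$$
In each case below we apply Lemma 4 with $j\le h+1$ and $1+d/j\le r$. This gives (i), since $D\ge2^{h+2}(K^2+qK)$.

*Case 1: $r^+=(m+1)/m$ with $0\le m\le h$.* Let $\beta=\max(2,\rho)$. We have $2^m<N/K$. If $m\ge1$, then (2) also gives $\rho^m\le(K\epsilon)^mN<N/K$. So $\beta^m<\hat N$ for every such $m$. The level function
$$\mu(x)=\min\big(m+1,\lceil\log_\beta x\rceil\big)$$
therefore has $\mu(\hat N)=m+1$. It satisfies $\mu(x)\le\mu(y)+1$ on critical pairs.

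If $m<h$, then $r=1+1/(m+1)$. Take $\nu=\mu$ and $d=1$.

If $m=h$, then $r=1$. Some $i\in\{1,\dots,h+1\}$ differs from $\mu(\hat a_\gamma)$ for all cycles with $a_\gamma>0$. Let $\nu(x)=1$ if $\mu(x)\ge i$, and $\nu(x)=0$ otherwise. Then $\nu(\hat C)\le1=\nu(\hat N)$. If $\nu(\hat a_\gamma)=1$, then $\mu(\hat a_\gamma)\ge i+1$, so $\mu(\hat b_\gamma)\ge i$ and $\nu(\hat b_\gamma)=1$. Take $d=0$.

*Case 2: $r^+=1$, so that $r=1-1/(h+1)$.* By (2), $\rho<1$, so $x<y$ for every critical pair. Let $V$ be the set of first entries of critical pairs. It has at most $h+1$ elements. The level function
$$\nu(x)=|\{v\in V:v<x\}|$$
satisfies $\nu(x)\le\nu(y)-1$ on critical pairs, and $1\le\nu(\hat N)\le h+1$. Take $d=-1$.

*Case 3: $r^+=m/(m+1)$ with $1\le m\le h$, so that $r=1-1/m$.* By (2), $C\rho^m\le K^m\epsilon^{m+1}<1$. Hence $\rho<1$, and every critical pair has $x\le C<\rho^{-m}$. The level function
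$$\nu(x)=\min\big(m,\lfloor\log_{1/\rho}x\rfloor\big)$$
therefore satisfies $\nu(x)\le\nu(y)-1$ on critical pairs, and $1\le\nu(\hat N)\le m$. Take $d=-1$. ∎

**Theorem 1.** In a finite HDMAS with at most $h$ lossy transitions, the threshold of every parity objective has an exponent. This exponent is computable and belongs to $\mathcal E_h$. Conversely, every element of $\mathcal E_h$ is the exponent of a safety objective in such a model.

*Proof.* Let $r$ be the least finite element of $\mathcal E_h$ for which (i) of Lemma 5 holds, and let $r=\infty$ if there is none. If $r>0$, then (ii) holds for the predecessor of $r$, so $f(X)\ge X^r/D$ for all $X\ge D$. Hence $f$ has exponent $r$.

To compute the exponent, choose $X\ge D$ so large that the bounds in (i) and (ii) are incompatible at $X$, for every consecutive pair. Whether (i) holds is then decided by comparing $f(X)$ with a given number, which is a finite parity game.

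For the converse, Lemma 3 supplies all exponents except $0$, $1$ and $\infty$. These arise without losses in a one-round game whose failure condition is, respectively, false, $x_2>x_1$ and true. ∎

## 4 Model checking

Numbers in guards, formulae and assignments are written in binary. We replace the pre-image iteration of [7] by cutoffs of exponential magnitude.

Let $\mathcal A$ consist of the linear forms occurring in the guards, together with the coordinates $x_1,\dots,x_n$. Let $A\ge1$ bound the absolute values of the coefficients and constants in the guards. Take $B$ from (F3), and put
$$J=nA\,(4AB)^{|\mathcal A|+1}.$$
This number has polynomially many bits.

**Lemma 6.** Let $k$ be a move at $s$ and let $N\in\mathbb N$. For each of the following properties, some move $k'$ with the same support as $k$ has it.

1. $|k'|\le J(N+1)$, and $\Delta(s,k'+\ell)=\Delta(s,k+\ell)$ for all moves $\ell$ with $|\ell|\le N$.
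2. For every move $\ell'$ with $|\ell'|\le N$, there is a move $\ell$ with the same support such that $|\ell|\le J$ and $\Delta(s,k+\ell)=\Delta(s,k'+\ell')$.
3. $|k'|\le J$, and for every move $\ell'$ there is a move $\ell$ such that $k+\ell$ and $k'+\ell'$ have the same support and lead to the same state.

*Proof.* Call $x$ and $x'$ *$Y$-similar* if, for every $\alpha\in\mathcal A$, the values $\alpha(x)$ and $\alpha(x')$ are equal, or both above $Y$, or both below $-Y$. If $Y\ge A$, similar vectors have the same support and satisfy the same guards. By (F3):

(∗) Every $x\in\mathbb N^n$ is $x^0+v$ with $x^0,v\in\mathbb N^n$, where $|x^0|\le B(Y+1)$ and $x^0+Tv$ is $Y$-similar to $x$ for all $T\in\mathbb N$.

For property 1, apply (∗) to $k$ with $Y=A(N+1)$, and take $k'=k^0$. Adding $\ell$ changes each form by at most $AN$, so $k+\ell$ and $k'+\ell$ satisfy the same guards.

For the other two properties, we separate the values of the forms at $k$. By pigeonhole, there is $Y=A(4AB)^i$ with $0\le i\le|\mathcal A|$ such that no $|\alpha(k)|$ lies in $(Y,Z]$, where $Z=4ABY$. Call $\alpha$ *small* if $|\alpha(k)|\le Y$, and *large* otherwise. Note that $nZ\le J$.

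For property 2, write $k=k^0+v$ by (∗). Small forms vanish on $v$. For a large form, $|\alpha(k^0)|\le2ABY<|\alpha(k)|$, so $\alpha(v)$ is nonzero and has the sign of $\alpha(k)$. Let $k'=k+Tv$ with $T>A(N+1)$.

Given $\ell'$, use (∗) to find a $2Y$-similar move $\ell$ with $|\ell|\le3BY$. A small form takes the same value on $k$ and $k'$, of absolute value at most $Y$. So its values on $k+\ell$ and $k'+\ell'$ are equal, or lie beyond $\pm A$ on the same side. For a large form, both values lie beyond $\pm A$ on the side of $\alpha(k)$. Hence $k+\ell$ and $k'+\ell'$ satisfy the same guards.

For property 3, let $k'_i=\min(k_i,Z)$. Given $\ell'$, write $x=k'+\ell'$ as $x^0+v$ by (∗). If $k_i>Z$, then $x_i\ge Z>x^0_i$, so $v_i>0$. In the other coordinates $x_i\ge k_i$. So $x^0+Tv\ge k$ for large $T$, and we take $\ell=x^0+Tv-k$. ∎

**Lemma 7 (Cutoffs).** Let $H\ge(q+1)J$ and $g(x)=H(x+1)^2$. The threshold $f$ of any parity objective satisfies:

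(a) if $f(N)<\infty$, then $f(N)\le g(N)$;

(b) if $f(g(C))\le C$, then $f(N)\le C$ for all $N$;

(c) if $f(H)<\infty$, then $f(N)<\infty$ for all $N$;

(d) if $f$ is bounded, then it is bounded by $H$.

*Proof.* (a) Consider the game on positions $(s,N')$, with $N'\le N$, in which only the opponent's agents are counted. The controller may use any move $k$ with $|k|\le J(N+1)$. She must meet her objective and suffer losses in only finitely many rounds. This is a finite parity game: give those rounds a new, highest, odd priority.

If $f(N)<\infty$, she wins this game by imitating a winning strategy and replacing each move according to Lemma 6(1). The replacement preserves the states, the opponent's losses, and the set of rounds in which she has losses.

By (F1) she has a positional winning strategy. After a round with losses for her, the position at which that round began cannot recur, or the opponent could repeat the loop forever. So there are at most $q(N+1)$ such rounds. Hence $qJ(N+1)^2+J(N+1)\le g(N)$ agents suffice to follow this strategy in the original game.

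(b) Suppose $f(N)>C$ for some $N$, and exchange the roles in (a). The positions are $(s,C')$ with $C'\le C$. The opponent uses replies with $|\ell|\le J(C+1)$. He must violate the objective and suffer losses in only finitely many rounds.

He wins this game by applying Lemma 6(1) to his replies. Under a positional winning strategy he has losses in at most $q(C+1)$ rounds. So $g(C)$ agents suffice for him, and $f(g(C))>C$.

(c) By Lemma 2(b), some plan $\sigma$ is $(J,R)$-sustainable for some $R$. Given $N$, replace its moves according to Lemma 6(2), obtaining $\sigma'$. Every edge $e$ of $G(\sigma',N)$ is an edge of $G(\sigma,J)$. Moreover, $a'_e=0$ iff $a_e=0$, and $b'_e=0$ implies $b_e=0$.

Thus every cycle with $b'_\gamma=0$ is even and has $a'_\gamma=0$. So $\sigma'$ is $(N,R')$-sustainable for large $R'$, and $f(N)<\infty$ by Lemma 2(a).

(d) Let $C\ge1$ bound $f$. There are finitely many plans of size at most $C$. By Lemma 2(b), one of them, $\sigma$, is $(N,C/N)$-sustainable for infinitely many $N$. As $N$ grows, edges can only appear and the labels $b_e$ can only decrease. So $G(\sigma,N)$ is eventually a fixed labelled graph $G$. All cycles of $G$ satisfy (S2) and have $a_\gamma=0$.

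Replace the moves of $\sigma$ according to Lemma 6(3), obtaining $\sigma'$ of size at most $J$. For any $N$, every edge $e$ of $G(\sigma',N)$ is an edge of $G$, and $a'_e=0$ iff $a_e=0$. If $a'_e=b'_e=0$, then the condition on supports gives $b_e=0$. Hence $\sigma'$ is $(N,0)$-sustainable, and $f(N)\le qJ$. ∎

**Theorem 2.** Model checking $\mathcal L_{\rm HDMAS}$ on finite HDMAS with losses is in EXPTIME.

*Proof.* Take $H=(q+2)J$, which allows for the extra state used for $\mathsf X$. Let $M\ge H$ bound all numerals and assigned values in the input. Treat parameters as numerals.

Call a number *low* if it is at most $M$, and *high* if it is at least $g(M)$. A pair $(C,N)$ is *spread* if each entry is low or high and, when both are high, either $C\ge g(N)$ or $N\ge g(C)$. Its *type* records the values of its low entries, which entries are high, and which is larger if both are high.

By Lemma 7, for a spread pair the condition $f(N)\le C$ depends only on the type:

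| Type of $(C,N)$ | $f(N)\le C$ holds iff | By |
|---|---|---|
| $C$ high, $N$ low | $f(N)<\infty$ | (a) |
| $C$ low, $N$ high | $\sup f\le C$ | (b) |
| both high, $C>N$ | $f$ is everywhere finite | (a), (c) |
| both high, $N>C$ | $f$ is bounded | (b), (d) |

We claim that when $(y_1,y_2)$ is assigned a spread pair, the extension of each subformula depends only on the type of that pair. We use induction on the subformula. The Boolean cases are immediate. The arguments of a strategic operator form a spread pair whose type is determined by that of $(y_1,y_2)$, so the table settles this case.

For quantifiers we use the idea behind the normal form theorem of [7]. By Lemma 1 and induction on formulae, the extension of $\psi$ grows with $y_1$ if $y_1$ occurs only positively in $\psi$. It shrinks with $y_2$ if $y_2$ occurs only positively. For purely negative occurrences the directions are reversed.

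By the polarity constraint, $\forall y_1\psi$ and $\exists y_2\psi$ are therefore evaluated by setting the variable to 0. As $S$ is finite, $\exists y_1\psi$ and $\forall y_2\psi$ are evaluated by setting it to any sufficiently large value. In each case the new pair is spread, and its type is determined by the old type. This proves the claim.

The algorithm passes types down the syntax tree and computes extensions upwards. Every type has a representative with entries at most $g(g(M))$, which is exponential in the input size. So each strategic operator requires solving, for each state, one safety or reachability game of exponential size. ∎

## 5 Complexity estimates and undecidability

Guards see only the sum of the two moves, so each side can tamper with the other's choice. The following construction prevents this when the two sides are equally strong.

There are four actions, counted by $u_1,u_2,v_1,v_2$. Put $u=u_1+u_2$ and $v=v_1+v_2$. There are absorbing states *win* and *lose*, and only *win* satisfies $p$. Every other state goes to *win* if $u>v$, and to *lose* if $u<v$. For the case $u=v$ there are two kinds of states.

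- A **controller state** goes to *win* if $u_1\ne v_1$. Otherwise its successor is given by specified, mutually exclusive conditions on $(u_1,u_2)$. It is *lose* if none of them holds.
- An **opponent state** has its successor given by specified, mutually exclusive conditions on $(v_1,v_2)$. It is *win* if none of them holds.

Some transitions from controller states are designated as **paying**. Their loss set consists of the actions counted by $u_1$ and $v_1$. No other transition is lossy.

Consider a configuration $(s,y,y)$. The controller must put all her agents on the $u$-actions, or the opponent makes $v>u$. The opponent must then put all his agents on the $v$-actions, or $u>v$.

So at a controller state she chooses a split $y=u_1+u_2$, and he must copy it. At an opponent state he chooses a split $y=v_1+v_2$. A paying transition changes both populations to $u_2$, and any other transition leaves both at $y$.

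**Theorem 3.** Model checking $\mathcal L_{\rm HDMAS}$ on finite HDMAS with losses, with numbers in binary, is EXPTIME-complete. Hardness holds for four non-idle actions and formulae $\langle\!\langle c,c\rangle\!\rangle\mathsf Fp$, where $c$ is a numeral.

*Proof.* The upper bound is Theorem 2. For the lower bound we reduce from *countdown games*, which are EXPTIME-complete [12].

Such a game is a finite graph whose edges carry positive integers in binary. At position $(w,c)$, Player 1 picks a label $d\le c$ of an edge leaving $w$. Player 2 picks an edge with that label from $w$ to some $w'$, and play continues from $(w',c-d)$. Player 1 wins iff the counter reaches 0.

Number the edges $1,\dots,\kappa$, and represent the counter value $c$ by $y=c+\kappa$. Each vertex $w$ becomes a controller state, which goes to *win* when $u=\kappa$. For each label $d$ at $w$, it has a paying transition to an opponent state $(w,d)$, taken when $u_1=d$ and $u_2\ge\kappa$. If edge $i$ leaves $w$ with label $d$, then $(w,d)$ goes to the target of that edge when $v_1=i$.

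Since $y\ge\kappa$ throughout, all these choices are available to the opponent. So Player 1 wins from $(w,c)$ iff $\langle\!\langle c+\kappa,c+\kappa\rangle\!\rangle\mathsf Fp$ holds at $w$. ∎

Without losses, the polarity constraint is not needed for decidability. Each pre-image iteration stabilises within $q$ steps, so the truth of any formula at a state is a Presburger condition on its variables. With losses, the constraint cannot be removed.

**Theorem 4.** The following problems are undecidable for finite models with four non-idle actions.

(a) Given an HDMAS with losses and a state, decide whether the state satisfies
$$\exists y_1\exists y_2\,\big(\langle\!\langle y_1,y_2\rangle\!\rangle\mathsf Fp\ \wedge\ \neg\langle\!\langle y_1,y_2\rangle\!\rangle\mathsf Xp\big).$$

(b) Decide whether a state satisfies $\langle\!\langle1,1\rangle\!\rangle\mathsf Fp$ when, in addition to losses, a transition may let each performer of specified actions recruit one new agent for its own side.

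*Proof.* We reduce from the halting problem for deterministic two-counter machines started with zero counters, using Minsky's encoding by prime powers [13]. An instruction increments a counter, or tests a counter and decrements it if it is nonzero, or halts. We may assume that the two branches of a test lead to different instructions.

Represent counter values $c_1,c_2$ by $y=2^{c_1}3^{c_2}w$, with $w$ coprime to 6. Since $y$ cannot grow, factors 5 of $w$ will pay for increments. Each instruction becomes a controller state. Let $\pi\in\{2,3\}$ be the prime of the counter that it uses.

- An increment has a paying transition, taken when $5u_2=\pi u$. It is available iff $5\mid y$, and it replaces $y$ by $\pi y/5$.
- A test has a paying transition to its nonzero branch, taken when $\pi u_2=u$. It is available iff $\pi\mid y$, and it replaces $y$ by $y/\pi$.
- A test also has a non-paying transition to its zero branch, taken when $0<u-\pi u_2<\pi$. It is available iff $\pi\nmid y$.
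- The halting instruction goes to *win*.

Add a controller state $s_0$ with a non-paying transition to the first instruction, taken when $u-6u_2\in\{1,5\}$. It is available iff $y$ is coprime to 6.

From $(s_0,y,y)$, the controller can avoid *lose* only by simulating the machine from zero counters. So if she can force $p$, the machine halts. Conversely, if it halts after $t$ increments, she can force $p$ with $y=5^t$.

(a) From $(s_0,C,N)$ with $C>N$, the controller can force $p$ in one round. If $C<N$, she cannot force $p$ at all. If $C=N$, she cannot force it in one round. So the formula holds at $s_0$ iff she can force $p$ from some $(s_0,y,y)$, that is, iff the machine halts.

(b) Add a new initial controller state. When $u_1=1$ it loops, and the performers of the actions counted by $u_1$ and $v_1$ recruit. This turns $y$ into $y+1$. When $u_1=0$ it goes to $s_0$ without losses.

Starting with one agent on each side, the controller can enter $s_0$ with any $y\ge1$. Looping forever does not reach $p$. So $\langle\!\langle1,1\rangle\!\rangle\mathsf Fp$ holds at the new state iff the machine halts. ∎

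## 6 Concluding remarks

The decidability theorem of De Masellis and Goranko extends to finite systems in which agents are used up, although their reduction to Presburger arithmetic does not. Decidability does not extend further to unrestricted polarity or to recruitment. The proof of Theorem 4 also shows that $\exists y\langle\!\langle y,y\rangle\!\rangle\mathsf Fp$ is undecidable with losses. This is the reachability counterpart of a quantification pattern proposed in [7] for $\mathsf X$.

For a fixed objective, the patterns $\exists y_1\forall y_2$ and $\forall y_2\exists y_1$ say that the exponent is zero and that it is finite, respectively. Without losses, only linear growth lies between exponents $0$ and $\infty$. Theorem 1 lists everything that lies between them with losses. It also applies to LTL objectives, by taking a product with a deterministic parity automaton, which multiplies $h$ by at most the number of automaton states.

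We have not determined the complexity of computing the exponent. We also leave open which growth rates occur when there are several types of agents.
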